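# DEGENERACY OF DATA AUGMENTATION THAT NO FIXED PROJECTION DETECTS

Claude

*Autonomous unpublished manuscript*

The poor mixing of a data augmentation procedure is usually traced to a function of the parameter that hardly moves. We ask whether such a function must exist. We consider i.i.d. models of fixed dimension $d$ with a regular posterior. We assume that the missing information is finite along a family of analytic vector fields, and that the chain is degenerate transversally to them. If no smooth function is degenerate, even locally, then the procedure is locally consistent when $d\le2$. When $d\ge3$ it can still be slow: $o(n^{d-2})$ iterations suffice, and this bound cannot be improved. We also give an exact summability test for the possible nondecreasing orders of such hidden degeneracy.

*Key words and phrases*: Data augmentation, Hellinger distance, Hörmander's condition, order of degeneracy.

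## 1. Introduction

The data augmentation (DA) procedure of Tanner and Wong (1987) explores a posterior distribution $P(d\theta\mid x_n)$ with the help of latent variables $y_n$. It repeats the two steps

$$\textbf{simulate }\ y_n\sim P(dy_n\mid x_n,\theta),\qquad \theta\sim P(d\theta\mid x_n,y_n).\tag{1.1}$$

Kamatani (2013a) measures its inefficiency by the order of degeneracy $d_n$, the factor by which one step is smaller than the spread of the posterior. The defect may affect only a projection $\varphi(\theta)$. In his analysis of the cumulative probit model, the cut points have order $\sqrt n$. Parameter expansion appears to cure them, but their ratio still has order $\sqrt n$. In both cases the responsible function can be named before the data are seen.

Is that always possible? Consider $\theta=(\mu,\alpha,\beta)$ with a standard normal prior, observations $x\sim N(\theta,I_3)$, and latent regression data $y=(\sigma,a,w_1,w_2)$, where

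$$a=\mu+\sigma\zeta_0,\qquad w_j=\alpha+\beta(a+j\sigma)+\sigma^2\zeta_j\quad(j=1,2).\tag{1.2}$$

The $\zeta_j$ are independent standard normal variables, and $\sigma$ is an independent scale with a known law. We choose this law so that $\sigma^{-2}$ has a finite mean but a heavy tail. The most precise latent record then pins the regression line near $\mu$, so that $\alpha+\beta\hat\mu_n$ hardly moves, where $\hat\mu_n$ is the posterior mean of $\mu$. This projection depends on the data. Its obvious substitute $\alpha+\beta\mu$ is not degenerate, because $\mu$ moves freely. We will see that there is no smooth substitute at all. The reason is that the form $d\alpha+\mu\,d\beta$ has no integrating factor.

Our main results determine how severe such hidden degeneracy can be. They concern the stationary DA procedure under conditions (A1)–(A3) of Subsection 2.1. These say that the observed-data model is regular, that the missing information is finite along certain vector fields, and that the chain is degenerate transversally to those fields. Table 1 gives a summary.

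**Table 1.** DA procedures with no degenerate fixed projection, under (A1)–(A3) with analytic vector fields.

| Dimension | Order $d_n$ of a moving (data-dependent) projection | Sufficient order of iterations |
|---|---|---|
| $d\le2$ | cannot tend to $\infty$ | $1$ |
| $d=3$ | $\sum_n d_n n^{-3/2}<\infty$ | $o(n)$ |
| $d\ge3$ | $\sum_n n^{-1}(d_n^2/n^{d-2})^{1/(d-1)}<\infty$ | $o(n^{d-2})$ |

The entries for $d\geq3$ are sharp. Every nondecreasing sequence that passes the test occurs, and no single sequence $o(n^{d-2})$ is sufficient for all models. For instance, in dimension three, order $\sqrt n/(\log n)^{1+\epsilon}$ can be hidden, while orders $\sqrt n/\log n$ and $\sqrt n$ cannot. We also obtain a structure theorem in every dimension. If the vector fields have constant rank and the transversal degeneracy has order $\sqrt n$, then the parameter splits locally into a slow and a fast block, as in the cumulative probit model.

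We use the framework of Kamatani (2011, 2013a, 2013b, 2014). Later quantitative studies, such as Johndrow *et al.* (2019) and Ascolani and Zanella (2025), treat particular models in which a slow coordinate is explicit. Lin *et al.* (2019) use Hellinger distance to describe information in nonregular models. Integrability conditions arise for a different purpose in the theory of orthogonal parameters (Cox and Reid (1987)), and Bindoff (2026) studies the geometry of centring in hierarchical samplers. We know of no earlier treatment of the present question.

The upper bounds come from an idea in metric geometry. Hellinger distance is a Hilbert space distance, and the Heisenberg group has no bi-Lipschitz embedding in Hilbert space. This obstruction originates with Pansu (1989) and Semmes (1996), and its sharp form is due to Austin *et al.* (2013) and Lafforgue and Naor (2014). We derive the version needed here from Rothschild and Stein (1976). Our example superposes scales in the manner of the embeddings of Assouad (1983) and Tessera (2008).

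Section 2 proves the general results, and Section 3 shows their sharpness. The analytic lemma is in Appendix A. Throughout, $x_n=(x^i)_{i\le n}$ and $y_n=(y^i)_{i\le n}$. We write $|B|$ for Lebesgue measure, and $c,C$ for positive constants that may change from line to line.

## 2. Hidden degeneracy

### 2.1. Local properties

Let $\Theta\subset\mathbb R^d$ be open and connected, and let the prior have a positive continuous density. The augmented-data model $P(dx\mid\theta)P(dy\mid x,\theta)$ does not depend on $n$. It is defined on standard Borel spaces and has a jointly measurable density with respect to a $\sigma$-finite measure.

Under $\mathbb P_n$, we draw $\theta_0$ from the prior, $n$ independent pairs $(x^i,y^i)$ from the model at $\theta_0$, and $\theta_1$ from $P(d\theta\mid x_n,y_n)$. We then continue with (1.1). Given $x_n$, the chain is stationary with law $\pi_n=P(d\theta\mid x_n)$. Its transition operator $T$ is self-adjoint on $L^2(\pi_n)$, with spectrum in $[0,1]$ (Liu *et al.* (1994)). The symbols $O_P$ and $o_P$ refer to $\mathbb P_n$.

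The Hellinger distance between $P$ and $Q$ is $\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$. It dominates $\sup_A|P(A)-Q(A)|$. Its square is subadditive over products and is at most the Kullback–Leibler divergence. Write $h(\theta,\theta')$, $h_{\rm obs}(\theta,\theta')$ and $h_x(\theta,\theta')$ for this distance between the laws of $(x,y)$, of $x$, and of $y\mid x$, respectively. Put $\bar h(\theta,\theta')^2=\int h_x(\theta,\theta')^2P(dx\mid\theta)$. Comparison with $P(dx\mid\theta)P(dy\mid x,\theta')$ gives

$$h\le h_{\rm obs}+\bar h,\qquad \bar h\le h+h_{\rm obs}\le2h.\tag{2.1}$$

Let $\{X_i\}$ be a finite family of $C^\infty$ vector fields on $\Theta$, with flows $e^{tX_i}$, and let $\mathcal D_\theta$ be their span at $\theta$. We use the following conditions.

**(A1)** On compact sets, $h_{\rm obs}(\theta,\theta')\le C|\theta-\theta'|$. There is a statistic $u_n(x_n)$ such that $\sqrt n(\theta_0-u_n)=O_P(1)$. The density $q_n$ of this variable given $x_n$ satisfies $\sup_{|\xi|\le R}|\log q_n(\xi)|=O_P(1)$ for each $R$.

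**(A2)** For each compact $K\subset\Theta$ there is a function $J_K$ with $\sup_{\theta\in K}\int J_K(x)P(dx\mid\theta)<\infty$ such that
$$h_x(\theta,e^{tX_i}\theta)^2\le J_K(x)\,t^2$$
for all $x$ and $i$, whenever the integral curve from $\theta$ to $e^{tX_i}\theta$ stays in $K$.

**(A3)** $\sqrt n\,\operatorname{dist}(\theta_1-\theta_0,\mathcal D_{\theta_0})=o_P(1)$.

The density condition in (A1) follows from the locally uniform form of the Bernstein–von Mises theorem. Condition (A2) bounds the missing information along $\mathcal D$ and requires no smoothness in other directions. For example, in the cumulative probit model with bounded covariates, let the $X_i$ be the coordinate fields of the regression coefficients. Then (A2) holds because a unit normal distribution truncated to an interval has variance at most one, and (A3) follows from Proposition 3.5 of Kamatani (2013a).

Conditions (A1) and (A2) imply that $\theta_1-\theta_0=O_P(n^{-1/2})$ and that, for integral curves in a compact set,

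$$h(\theta,e^{tX_i}\theta)\le C|t|.\tag{2.2}$$

For bounded continuous $\psi$, put
$$I^n=\int\psi(\sqrt n(\theta-u_n))\,\pi_n(d\theta),\qquad I^n_M=\frac1M\sum_{m=0}^{M-1}\psi(\sqrt n(\theta_m-u_n)).$$
Following Kamatani (2013b), the procedure has *local weak consistency of order $r_n$* if

$$I^n_{M_n}-I^n=o_P(1)\quad\text{for every such }\psi\tag{2.3}$$

whenever $M_n/r_n\to\infty$. *Local consistency* is the case $r_n=1$.

In the next definition, $U\subset\Theta$ is nonempty and open, and the estimates are required on the event $\{\theta_0\in U\}$. We ignore the part of this event where $u_n$ or $\theta_1$ lies outside $U$, since its probability tends to zero.

**DEFINITION 2.1** (Fixed and moving projections). *A real function $\varphi\in C^1(U)$ is a degenerate fixed projection if $\sqrt n\,|\varphi(\theta_1)-\varphi(\theta_0)|=o_P(1)$.*

*A moving projection is a real function $\varphi\in C^1(U\times U)$ whose differential $\omega_\theta=\partial_\theta\varphi(u,\theta)|_{u=\theta}$ never vanishes. It has order $d_n\ge1$ if*
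$$\sqrt n\,d_n\,|\varphi(u_n,\theta_1)-\varphi(u_n,\theta_0)|=O_P(1).$$

If $\varphi$ does not depend on $u$, this is a local version of the order of $\varphi$-degeneracy in Kamatani (2013a). As in that paper, an order need not be optimal.

Let $\mathcal D^k_\theta$ be the span at $\theta$ of the iterated Lie brackets of the $X_i$ of length at most $k$. Thus $\mathcal D^1=\mathcal D$. Put $\mathcal D^\infty_\theta=\bigcup_k\mathcal D_\theta^k$. Hörmander's condition is $\mathcal D^\infty_\theta=\mathbb R^d$. Besides the Frobenius theorem, we use the following quantitative Chow theorem (Nagel *et al.* (1985); Montgomery (2002), Chapter 2).

**(C)** Suppose that $\mathcal D^k=\mathbb R^d$ on an open set containing a compact set $K$ and a compact neighborhood $K'$ of $K$. Then any sufficiently close $\theta,\theta'\in K$ are joined in $K'$ by finitely many integral curves of the $\pm X_i$, of total duration at most $C|\theta-\theta'|^{1/k}$.

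### 2.2. Order of a moving projection

Put $v_n=(\sqrt n\,d_n)^{-1}$ and, for $k\ge2$,

$$S_k=\sum_{n\geq1}\frac1n\left(\frac{d_n^2}{n^{k-1}}\right)^{1/k}=\sum_{n\ge1}n^{-2}v_n^{-2/k}.\tag{2.4}$$

We first turn degeneracy into a lower bound for $h$, using the two-point method of Le Cam (1973).

**LEMMA 2.1.** *Assume (A1). Let a moving projection have order $d_n$, and let $Z$ be a smooth vector field with $\omega(Z)\ne0$ at $\theta^*\in U$. For each sufficiently small ball $B$ centered at $\theta^*$, there are $C_0,t_0,n_0>0$ such that*
$$\left|\{\theta\in B:\ nh(\theta,e^{tZ}\theta)^2\ge1/4\}\right|\ge\tfrac34|B|\qquad(n\ge n_0,\ C_0v_n\le t\le t_0).$$

**PROOF.** Choose an open ball $B'\ni\theta^*$ with closure in $U$ such that the derivative of $\varphi(u,\cdot)$ along $Z$ has constant sign and modulus at least $c$ on $B'\times B'$. Take $\bar B\subset B'$, and take $t_0$ such that $e^{tZ}B\subset B'$ for $0\le t\le t_0$.

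Let $Q_\theta$ be the law of $(x_n,y_n,\theta_1)$ when $\theta_0=\theta$. The kernel that generates $\theta_1$ does not involve $\theta$. Hence $|Q_\theta(E)-Q_{\theta'}(E)|\le\sqrt n\,h(\theta,\theta')$ for every event $E$. Set
$$E_\theta=\{u_n\in B',\ \theta_1\in U,\ |\varphi(u_n,\theta_1)-\varphi(u_n,\theta)|\le Mv_n\},\qquad g_n(\theta)=1-Q_\theta(E_\theta).$$
The prior density is bounded below on $B'$, so the hypothesis gives
$$\lim_{M\to\infty}\limsup_{n\to\infty}\int_{B'}g_n(\theta)\,d\theta=0.$$
If $\theta\in B$ and $2Mv_n/c<t\le t_0$, the events $E_\theta$ and $E_{e^{tZ}\theta}$ are disjoint. Therefore
$$\sqrt n\,h(\theta,e^{tZ}\theta)\ge1-g_n(\theta)-g_n(e^{tZ}\theta).$$
The Jacobians of these flows are bounded below on $B$. For a large fixed $M$ and all large $n$, the integral of $g_n+g_n\circ e^{tZ}$ over $B$ is thus at most $|B|/8$, uniformly in $t$. Markov's inequality gives the claim. $\square$

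**THEOREM 2.1** (Summability test). *Assume (A1) and (A2), and let a moving projection on $U$ have order $d_n$.*

- (i) *If $d_n\to\infty$, then $\omega_\theta$ vanishes on $\mathcal D_\theta$ for every $\theta\in U$.*
- (ii) *If $k\ge2$ and $S_k=\infty$, then $\omega_\theta$ vanishes on $\mathcal D^k_\theta$ for every $\theta\in U$.*

**PROOF.** (i) Suppose that $\omega(X_i)\ne0$ somewhere. For $t=C_0v_n$, (2.2) gives $nh(\theta,e^{tX_i}\theta)^2\le Cd_n^{-2}\to0$ uniformly on $B$. This contradicts Lemma 2.1.

(ii) Suppose that $\omega(Z)\ne0$ somewhere, for a bracket $Z$ of length at most $k$. In the open set $\{\omega(Z)\ne0\}$, choose $\theta^*$ at which $\dim\mathcal D^\infty$ is largest. This dimension is lower semicontinuous, so it is constant near $\theta^*$. By the Frobenius theorem there are coordinates $(\alpha,\beta)$ near $\theta^*$ in which $\mathcal D^\infty$ is the tangent space of the slices $\{\alpha=\text{constant}\}$. There is just one slice if the dimension is $d$.

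On each slice, the $X_i$ satisfy Hörmander's condition. By (2.2), Lemma A.1 applies on the slice to the square root of the density of $(x,y)$, regarded as a map into $L^2$. Fubini's theorem now gives
$$\sum_{l\ge l_0}4^l\,h(\theta,e^{2^{-kl}Z}\theta)^2<\infty$$
for almost every $\theta$ in a small ball $B$ centered at $\theta^*$, where $l_0$ is large. Choose $B_0\subset B$ with $|B_0|\ge|B|/2$ on which this sum is bounded.

Since $v_n\to0$, we may define $n_l=\min\{n\ge n_0:C_0v_n\le2^{-kl}\}$. By Lemma 2.1,
$$\int_{B_0}h(\theta,e^{2^{-kl}Z}\theta)^2\,d\theta\ge\frac{|B|}{16n_l}.$$
Thus $\sum_l4^l/n_l<\infty$. For large $n$, let $l$ be the largest integer with $C_0v_n\le2^{-kl}$. Then $n\ge n_l$ and $v_n^{-2/k}\le C4^l$. Consequently
$$S_k\le C+C\sum_{l\ge l_0}4^l\sum_{n\ge n_l}n^{-2}<\infty,$$
which is a contradiction. $\square$

The case $k=2$ shows that the block structure of the cumulative probit model is forced by its order $\sqrt n$.

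**COROLLARY 2.1** (Splitting of the parameter). *Assume (A1) and (A2), and let $\dim\mathcal D$ be constant. Suppose that $1\le d_n\le\sqrt n$, that $\sum_nd_nn^{-3/2}=\infty$, and that*

$$\sqrt n\,d_n\operatorname{dist}(\theta_1-\theta_0,\mathcal D_{\theta_0})=O_P(1).\tag{2.5}$$

*Then near every point there are smooth coordinates $(\alpha,\beta)$ such that $\mathcal D$ is spanned by the $\beta$-directions and every component of $\alpha$ has order $d_n$.*

**PROOF.** Let $\omega$ be a nowhere vanishing local smooth one-form that annihilates $\mathcal D$. Then
$$\omega_{u_n}(\theta_1-\theta_0)=\omega_{\theta_0}(\theta_1-\theta_0)+O_P(n^{-1})=O_P(v_n).$$
So $\varphi(u,\theta)=\omega_u(\theta)$ is a moving projection of order $d_n$. By Theorem 2.1, every such $\omega$ annihilates $\mathcal D^2$. Hence $\mathcal D^2=\mathcal D$, and the Frobenius theorem supplies the coordinates. Taylor's formula and (2.5) give $\alpha(\theta_1)-\alpha(\theta_0)=O_P(v_n+n^{-1})=O_P(v_n)$. $\square$

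### 2.3. Number of iterations

We next bound the length of the run. The proof uses the overlap of nearby conditional laws, as in Lovász and Simonovits (1993), to obtain a weak Poincaré inequality in the spirit of Röckner and Wang (2001).

**PROPOSITION 2.1.** *Assume (A1) and (A2), and suppose that $\mathcal D^k=\mathbb R^d$ on an open set $\Theta_0$ with $|\Theta\setminus\Theta_0|=0$. If $k=1$, the DA procedure has local consistency. If $k\ge2$, it has local weak consistency of some order $r_n=o(n^{k-1})$.*

**PROOF.** For compact $K\subset\Theta_0$ and small $s$, put
$$\eta(s)^2=\sup_{|v|\le s}\int_Kh(\theta,\theta+v)^2\,d\theta.$$
Then

$$\eta(s)=O(s)\quad(k=1),\qquad\eta(s)=o(s^{1/k})\quad(k\ge2).\tag{2.6}$$

The first bound follows from (C) and (2.2). For the second, each coordinate field is a combination, with smooth coefficients, of brackets of length at most $k$. Apply Lemma A.1 to these fields on a compact neighborhood of $K$, and change one coordinate at a time.

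*Step 1: localization.* Fix $\epsilon>0$. Let $B_n$ be the ball with center $u_n$ and radius $R/\sqrt n$, and let $\lambda_n$ be the uniform distribution on it. By (A1), (A2) and Markov's inequality, we can choose $R$, $\Lambda$, a compact set $K$ and a compact neighborhood $K'\subset\Theta_0$ of $K$ so that, for large $n$, the event $G_n$ defined by
$$B_n\subset K,\qquad\pi_n(B_n^c)\le\epsilon,\qquad\Lambda^{-1}\lambda_n\le\pi_n\le\Lambda\lambda_n\text{ on }B_n,\qquad\sum_{i=1}^nJ_{K'}(x^i)\le\Lambda n$$
has probability at least $1-\epsilon$. Fix $x_n$ in $G_n$, and put $H_n^2=\sum_{i=1}^nh_{x^i}^2$. By (A2) and (C), we have $H_n(\theta,\theta')^2\le Cn|\theta-\theta'|^{2/k}$ on $B_n$. In particular, $H_n\le1$ for pairs in $B_n$ at distance at most $\delta_n=cn^{-k/2}$.

*Step 2: a variance bound.* For measurable $f$ with $|f|\le1$, define
$$\hat f(y_n)=\int f(\theta)P(d\theta\mid x_n,y_n),\qquad g(\theta)^2=\int(f(\theta)-\hat f(y_n))^2P(dy_n\mid x_n,\theta).$$
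Then $\int g^2d\pi_n=\langle f,(I-T)f\rangle=:\mathcal E(f)$. If $H_n(\theta,\theta')\le1$, the geometric mean of the two conditional laws of $y_n$ has mass at least $1/2$. Integrating $|f(\theta)-f(\theta')|\le|f(\theta)-\hat f|+|f(\theta')-\hat f|$ against it and using the Cauchy–Schwarz inequality, we get

$$|f(\theta)-f(\theta')|\le2g(\theta)+2g(\theta').\tag{2.7}$$

Call a segment *bad* if $H_n>1$ at its pair of endpoints. Given $\theta,\theta'\in B_n$, start with the segment between them and bisect bad segments until none remains. Write $z_{l,j}$, $1\le j\le2^l$, for the midpoints of the dyadic subsegments $L_{l,j}$ of level $l$. By (2.7),

$$|f(\theta)-f(\theta')|\le2g(\theta)+2g(\theta')+4\sum_l\sum_{j=1}^{2^l}1\{L_{l,j}\text{ is bad}\}\,g(z_{l,j}).\tag{2.8}$$

Here and below, the sum is over those $l\ge0$ for which $s_l:=2^{1-l}R/\sqrt n>\delta_n$.

Now draw $\theta,\theta'$ independently from $\lambda_n$. Let $\nu_n$ be uniform on $\{|v|\le2R/\sqrt n\}$. For $t\in[0,1]$, the map to $(\theta+t(\theta'-\theta),\theta'-\theta)$ has Jacobian one, so this pair has law at most $2^d\lambda_n\otimes\nu_n$. Hence each value of $g$ in (2.8) has second moment at most $2^d\Lambda\mathcal E(f)$. Similarly, $L_{l,j}$ is bad with probability at most $2^d\Lambda b_l$, where
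$$b_l=\int\!\!\int_KH_n(z,z+2^{-l}v)^2\,\pi_n(dz)\,\nu_n(dv).$$
Apply the Cauchy–Schwarz inequality to each term of (2.8). Since $\operatorname{Var}_{\pi_n}f\le\iint|f(\theta)-f(\theta')|\,d\pi_n\,d\pi_n$, we obtain on $G_n$

$$\operatorname{Var}_{\pi_n}f\le A_n\sqrt{\mathcal E(f)}+4\epsilon,\qquad A_n=C\Big(1+\sum_l2^l\sqrt{b_l}\Big).\tag{2.9}$$

*Step 3: averaging over the data.* If $z\mid x_n\sim\pi_n$, then $(z,x_n)$ has the law of $(\theta_0,x_n)$. By (2.1), it follows that $\mathbb E_nb_l\le Cn\,\eta(s_l)^2$, and so
$$\mathbb E_nA_n\le C\Big(1+\sum_l\eta(s_l)/s_l\Big).$$
If $k=1$, the number of terms is bounded, and $\mathbb E_nA_n=O(1)$. If $k\ge2$, we use $s_l\le2R/\sqrt n$, (2.6) and a geometric sum to get
$$\mathbb E_nA_n=o(\delta_n^{1/k-1})=o(n^{(k-1)/2}).$$

The spectral theorem gives $\mathcal E(T^mf)\le1/(m+1)$. Applying (2.9) to $T^{\lfloor m/2\rfloor}f$, we find that on $G_n$
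$$\operatorname{Cov}(f(\theta_0),f(\theta_m)\mid x_n)\le\operatorname{Var}_{\pi_n}(T^{\lfloor m/2\rfloor}f)\le A_n\sqrt{2/(m+1)}+4\epsilon.$$
Summing covariances gives, for all large $n$ and all $M$,
$$\Delta_n(M):=\sup_{|\psi|\le1}\mathbb E_n(I_M^n-I^n)^2\le6M^{-1/2}\,\mathbb E_nA_n+5\epsilon.$$
Since $\epsilon$ is arbitrary, the case $k=1$ follows. For $k\ge2$ we obtain $\sup_{M\ge\kappa n^{k-1}}\Delta_n(M)\to0$ for each $\kappa>0$. A diagonal argument gives the same conclusion for some $\kappa_n\downarrow0$. Take $r_n=\kappa_nn^{k-1}$. $\square$

### 2.4. Existence of a degenerate projection

**THEOREM 2.2** (Dichotomy). *Assume (A1)–(A3) with real analytic $X_i$. Exactly one of the following holds.*

- (a) *Almost every point of $\Theta$ has a neighborhood carrying a degenerate fixed projection with nonvanishing gradient.*
- (b) *Every degenerate fixed projection, on any open set, is locally constant.*

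*In case (b) with $d\le2$, the DA procedure has local consistency, and no moving projection has an order tending to infinity.*

*In case (b) with $d\ge3$, it has local weak consistency of some order $r_n=o(n^{d-2})$, and every order $d_n$ of a moving projection satisfies $S_{d-1}<\infty$.*

**PROOF.** By analyticity, the dimensions $\rho_j=\dim\mathcal D^j$, $j\le d+1$, are constant on an open set $\Theta_0$ whose complement in $\Theta$ is null. If $\rho_j=\rho_{j+1}$, the sections of $\mathcal D^j$ are stable under brackets with the $X_i$, and then $\mathcal D^\infty=\mathcal D^j$ on $\Theta_0$. This happens with $j=1$ if $\rho_1\le1$. Otherwise $\rho_1\geq2$, and the $\rho_j$ increase strictly until they stabilize. Thus either $\mathcal D^\infty$ has constant dimension less than $d$ on $\Theta_0$, or $\mathcal D^k=\mathbb R^d$ on $\Theta_0$ with $k=\max(1,d-1)$.

In the first case, the Frobenius theorem gives near each point of $\Theta_0$ a smooth $\varphi$ with $\nabla\varphi\ne0$ and $X_i\varphi=0$ for all $i$. It is degenerate by Taylor's formula and (A3). This is (a).

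In the second case, let $\varphi$ be a degenerate fixed projection on $U$. If the open set $\{\nabla\varphi\ne0\}$ is nonempty, then on that set $\varphi$ has some order $d_n\to\infty$. Theorem 2.1(i) therefore shows that $X_i\varphi=0$ throughout $U$. By (C), $\varphi$ is locally constant on $U\cap\Theta_0$. This set is dense in $U$, so $\nabla\varphi=0$ on $U$ by continuity. This is (b). The remaining assertions follow from Proposition 2.1 and Theorem 2.1. $\square$

## 3. Application

### 3.1. Latent polynomial regression

We extend (1.2) to show that the preceding bounds are sharp. Let $2\le k\le d-1$ and $\theta=(\mu,p,\gamma)\in\mathbb R^d$. Here $\mu\in\mathbb R$, $\gamma\in\mathbb R^{d-k-1}$, and $p$ is a polynomial of degree at most $k-1$, identified with its coefficients. The prior is $N(0,I_d)$ and the observation is $x\sim N(\theta,I_d)$. Independently of $x$ given $\theta$, let $y=(\sigma,a,w_1,\dots,w_k)$, where

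$$a=\mu+\sigma\zeta_0,\qquad w_j=p(a+j\sigma)+\sigma^k\zeta_j\quad(j=1,\dots,k).\tag{3.1}$$

The variables $\sigma,\zeta_0,\dots,\zeta_k$ are independent, the $\zeta_j$ are standard normal, and the law of $\sigma>0$ is known. The log likelihood is quadratic in $\theta$, so the second step of (1.1) is a Gaussian draw.

**THEOREM 3.1** (Sharpness of the test). *Let $d_n\ge1$ be nondecreasing, with $S_k<\infty$. The law of $\sigma$ can be chosen so that the following hold.*

- (i) *Conditions (A1)–(A3) hold with polynomial vector fields of constant rank, and $\mathcal D^k=\mathbb R^d$ everywhere. In particular, every degenerate fixed projection is locally constant. If $k=2$, then (2.5) holds.*
- (ii) *Let $\hat\mu_n$ be the posterior mean of $\mu$. The moving projection $\theta\mapsto p(\hat\mu_n)$ has order $d_n$.*
- (iii) *There are $M_n$ with $M_n/d_n^2\to\infty$ such that (2.3) fails along every subsequence. Hence the procedure does not have local weak consistency of order $d_n^2$.*

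**PROOF.** *Choice of the scale.* Put $\beta_n=\max\{(nd_n^2)^{1/k},n^{3/4}\}$. This sequence is nondecreasing and $\sum\beta_n/n^2<\infty$. In particular $\beta_n=o(n)$. Choose positive $\ell_n\uparrow\infty$ with $\sum\ell_n\beta_n/n^2<\infty$, and set
$$\tau_n=\sum_{m\ge1}\frac{\ell_m\beta_m}{m}\min(1,n/m)^2.$$
Then $\tau_n$ is nondecreasing and $\tau_n/n^2$ is nonincreasing. The terms with $n\le m\le2n$ give $\tau_n\ge\ell_n\beta_n/8$. Exchanging the sums gives $\sum_n\tau_n/n^2\le2\sum_m\ell_m\beta_m/m^2<\infty$.

Let $N$ be a positive integer variable with $P(N\ge m)=1/m$, and take $\sigma=\tau_N^{-1/2}$. Then $\sigma$ is bounded and $\mathbb E\sigma^{-2}<\infty$. Among $n$ independent copies, let $N_*$ be the largest value of $N$ and $\sigma_*$ the smallest scale. We have
$$\sigma_*^2\le\tau_n^{-1}\max(1,n/N_*)^2,\qquad P(n/N_*>t)\le e^{-t/2}.$$
Consequently

$$\mathbb E\sigma_*^2=O(\tau_n^{-1}),\qquad\mathbb E\sigma_*^{2k}+n^{-k}=o\big(1/(nd_n^2)\big).\tag{3.2}$$

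*Proof of* (i). Take $u_n=\sum_ix^i/(n+1)$. The posterior is $N(u_n,I_d/(n+1))$, and (A1) holds. Let $X_1=\partial_\mu$, and let $X_2$ be the field with flow
$$p(z)\longmapsto p(z)+t(z-\mu)^{k-1}.$$
The other fields are the coordinate fields of $\gamma$, which do not affect $y$. The Kullback–Leibler divergences of the law of $y$ along $X_1$ and $X_2$ are, respectively,
$$\frac{t^2}2\,\mathbb E\sigma^{-2}\qquad\text{and}\qquad\frac{t^2}2\,\mathbb E\sigma^{-2}\sum_{j=1}^k\mathbb E(\zeta_0+j)^{2k-2}.$$
This proves (A2). Bracketing $X_2$ with $X_1$ a total of $j\le k-1$ times gives a nonzero multiple of the direction $(z-\mu)^{k-1-j}$. Hence $\mathcal D^k=\mathbb R^d$.

For (A3), select the first record in $y_n$ with scale $\sigma_*$, and write $a,w_j,\zeta_j$ for its variables. The selection depends only on the scales, so these $\zeta_j$ are standard normal and independent of $(\sigma_*,\theta_0,x_n)$. Let $\hat p$ be the polynomial of degree at most $k-1$ with $\hat p(a+j\sigma_*)=w_j$ for $1\le j\le k$. For $\theta_i=(\mu_i,p_i,\gamma_i)$, define
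$$W_i(t)=\sigma_*^{-k}(p_i-\hat p)(a+\sigma_*t)\qquad(i=0,1).$$
Since $W_0(j)=-\zeta_j$, the coefficients of $W_0$ are fixed linear combinations of $\zeta_1,\dots,\zeta_k$. Moreover, $(\theta_1,x_n,y_n)$ has the same law as $(\theta_0,x_n,y_n)$, so $W_1$ has the same law as $W_0$. For $0\le j\le k-2$ it follows that
$$(p_1-p_0)^{(j)}(\mu_0)=\sigma_*^{k-j}(W_1-W_0)^{(j)}(-\zeta_0)=O_P(\tau_n^{-1}).$$
The remaining term in the Taylor expansion of $p_1-p_0$ at $\mu_0$ belongs to $\mathcal D_{\theta_0}$. Thus
$$\operatorname{dist}(\theta_1-\theta_0,\mathcal D_{\theta_0})=O_P(\tau_n^{-1}).$$
Since $\tau_n\ge c\beta_n$, this proves (A3), and also (2.5) when $k=2$. The assertion about fixed projections follows from the proof of Theorem 2.2.

*Proof of* (ii). The differential of the projection is $\omega_\theta=(0,1,\mu,\dots,\mu^{k-1},0)$, so $|\omega_\theta|\ge1$. The variable $\hat\mu_n-\mu_0\sim N(0,1/(n+1))$ is independent of $\sigma_*$ and the $\zeta_j$. By the same equality of laws, Young's inequality and (3.2),

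$$\begin{aligned}\mathbb E_n\{p_1(\hat\mu_n)-p_0(\hat\mu_n)\}^2&\le4\,\mathbb E_n\Big[\sigma_*^{2k}\,W_0\Big(\frac{\hat\mu_n-\mu_0}{\sigma_*}-\zeta_0\Big)^2\Big]\\&\le C\,\mathbb E(\sigma_*^{2k}+\sigma_*^2n^{1-k})\\&\le C(\mathbb E\sigma_*^{2k}+n^{-k})=o\big(1/(nd_n^2)\big).\end{aligned}\tag{3.3}$$

*Proof of* (iii). Put $\xi_m=\sqrt n(\theta_m-u_n)$, $\mathbf e_n=\omega_{u_n}/|\omega_{u_n}|$ and $f_m=\cos(\mathbf e_n\cdot\xi_m)$. Given $x_n$, apply the spectral theorem with $1-\lambda^m\le m(1-\lambda)$. Together with (3.3), this gives
$$\mathbb E_n(f_m-f_0)^2\le m\,\mathbb E_n(f_1-f_0)^2=m\cdot o(d_n^{-2}).$$
We can therefore choose $M_n$ with $M_n/d_n^2\to\infty$ and $M_n^{-1}\sum_{m<M_n}f_m=f_0+o_P(1)$. This average converges in law to $\cos\zeta$, where $\zeta\sim N(0,1)$.

Suppose that (2.3) holds along a subsequence. Along it, $M_n^{-1}\sum_{m<M_n}\cos(\mathbf e\cdot\xi_m)\to\exp(-1/2)$ in probability for each unit vector $\mathbf e$. As a function of $\mathbf e$, this average has Lipschitz constant at most $M_n^{-1}\sum_{m<M_n}|\xi_m|=O_P(1)$. The convergence is thus uniform on the unit sphere, and it also holds at $\mathbf e_n$. This contradicts the nonconstant limit $\cos\zeta$. $\square$

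The choice $k=d-1$ shows that the condition $S_{d-1}<\infty$ in Theorem 2.2 is exact for nondecreasing orders. The choice $k=2$ shows the same for the divergence condition in Corollary 2.1 when $d\ge3$, since here $\mathcal D^2\ne\mathcal D$.

### 3.2. Optimality of the number of iterations

**COROLLARY 3.1.** *Let $d\ge3$, and let $r_n>0$ satisfy $\liminf r_n/n^{d-2}=0$. There is a DA procedure in case (b) of Theorem 2.2 that does not have local weak consistency of order $r_n$.*

**PROOF.** Take $k=d-1$, and choose $n_1<n_2<\cdots$ with $\sum_j(r_{n_j}/n_j^{k-1})^{1/k}<\infty$. Let $d_n^2$ be the largest of $1$ and the numbers $r_{n_j}$ with $n_j\le n$. Then
$$S_k\le C+\sum_jr_{n_j}^{1/k}\sum_{n\ge n_j}n^{-2+1/k}\le C+C\sum_j(r_{n_j}/n_j^{k-1})^{1/k}<\infty.$$
Apply Theorem 3.1. Use its run lengths $M_n$ when $n\in\{n_j\}$, and use $\lceil nr_n\rceil$ otherwise. The ratio of these lengths to $r_n$ tends to infinity, but (2.3) fails along $\{n_j\}$. $\square$

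## 4. Concluding remarks

Under our conditions, the Lie brackets of the finite-information directions decide whether a slow function of the parameter exists. When these brackets span the whole space, no fixed smooth reparametrization isolates a slow coordinate, although the procedure may need nearly $n^{d-2}$ iterations. A search for degeneracy should therefore include projections that depend on the data.

We have treated the stationary DA procedure for a model that does not vary with $n$. The results do not cover parameter-expanded procedures, the $\epsilon$-dependent models of Kamatani (2013a), or finite-information directions that cannot be described by smooth vector fields.

## Appendix A: A subelliptic estimate

Let $X_i$ be smooth vector fields satisfying Hörmander's condition on an open set $V\subset\mathbb R^q$. Write $\mathcal S^r_{\rm loc}$ for the functions whose distributional derivatives $X_{i_1}\cdots X_{i_j}f$, $0\le j\le r$, are locally square integrable. We use the following theorem of Rothschild and Stein (1976, Theorem 16). For each integer $r\geq0$,

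$$f\in L^2_{\rm loc},\quad\sum_iX_i^2f\in\mathcal S^r_{\rm loc}\quad\Longrightarrow\quad f\in\mathcal S^{r+2}_{\rm loc}.\tag{A.1}$$

The next lemma follows from (A.1) by interpolation. On the Heisenberg group, it is a form of the Hilbert space inequality of Austin *et al.* (2013).

**LEMMA A.1.** *Let $F$ be a bounded measurable map from $V$ to a separable Hilbert space $\mathcal H$. Suppose that $\|F(e^{tX_i}\theta)-F(\theta)\|\le C|t|$ for integral curves in any compact set, with $C$ depending on the set. Let $k\ge2$, and let $Z$ be a combination, with smooth coefficients, of brackets of length at most $k$. Then for each compact $K\subset V$ and sufficiently large $l_0$,*
$$\sum_{l\ge l_0}4^l\sup_{|t|\le2^{-kl}}\int_K\|F(e^{tZ}\theta)-F(\theta)\|^2\,d\theta<\infty.$$

**PROOF.** Choose an open set $V'\supset K$ with compact closure in $V$. The difference quotients of $F$ along $X_i$ are bounded in $L^2(V';\mathcal H)$, so the distributional derivative $X_iF$ belongs to that space. From now on, $\|\cdot\|$ denotes the norm of $L^2(V')$. By expansion in an orthonormal basis of $\mathcal H$, it suffices to prove that, for scalar $f$,

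$$\sum_{l\ge l_0}4^l\sup_{|t|\le2^{-kl}}\|f\circ e^{tZ}-f\|^2_{L^2(K)}\le C\,\mathcal Q(f),\qquad\mathcal Q(f)=\|f\|^2+\sum_i\|X_if\|^2.\tag{A.2}$$

On its maximal domain, the form $\mathcal Q$ is closed and densely defined. Let $L\ge1$ be the associated self-adjoint operator. For $g\in\operatorname{Dom}L$ we have, in the sense of distributions,
$$\sum_iX_i^2g=g-Lg-\sum_i(\operatorname{div}X_i)X_ig.$$
By (A.1), the conditions $g\in\mathcal S^{r+1}_{\rm loc}$ and $Lg\in\mathcal S^r_{\rm loc}$ imply $g\in\mathcal S^{r+2}_{\rm loc}$. Starting from $\operatorname{Dom}L\subset\mathcal S^1_{\rm loc}$, induction gives $\operatorname{Dom}L^r\subset\mathcal S^{2r}_{\rm loc}$ for every $r$.

Let $\chi\in C_c^\infty(V')$ equal one near $K$. The operator $Z^2$ is a combination, with smooth coefficients, of products of at most $2k$ of the $X_i$. The closed graph theorem therefore gives $\|\chi Z^2g\|\le C\|L^kg\|$ on $\operatorname{Dom}L^k$. For smooth $g$ in this domain, integration by parts yields
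$$\|\chi Zg\|^2\le C\|g\|\big(\|\chi Z^2g\|+\|\chi Zg\|\big).$$
Since $L\ge1$, it follows that

$$\|\chi Zg\|^2\le C\|g\|\,\|L^kg\|.\tag{A.3}$$

Write $f=\sum_{j\ge0}f_j$ with $f_j=1_{[4^j,4^{j+1})}(L)f$. Each $f_j$ lies in every $\mathcal S^r_{\rm loc}$, and is therefore smooth by Hörmander's condition and the Sobolev embedding. By (A.3), $\|\chi Zf_j\|\le C2^{kj}\|f_j\|$.

For small $t$, the flow $e^{tZ}$ maps $K$ into $\{\chi=1\}$, with Jacobian bounded above and below. Integrating along the flow when $j\le l$, and using the triangle inequality when $j>l$, we get
$$\sup_{|t|\le2^{-kl}}\|f_j\circ e^{tZ}-f_j\|_{L^2(K)}\le C\min(1,2^{k(j-l)})\|f_j\|.$$
Because $k\ge2$, summation over $j$ gives
$$2^l\sup_{|t|\le2^{-kl}}\|f\circ e^{tZ}-f\|_{L^2(K)}\le C\sum_{j\ge0}2^{-|j-l|}\,2^j\|f_j\|.$$
By Young's convolution inequality, the left side of (A.2) is at most $C\sum_j4^j\|f_j\|^2\le C\mathcal Q(f)$. $\square$
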